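# Simple graphs of minimum degree $d$ contract to $O(n/d)$ vertices with constant loss in cuts and energy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random walk on a simple graph of minimum degree $d$ has $O(n/d)$ eigenvalues above $1/2$. We ask whether one partition of the vertices, of the same size, can replace these eigenvectors, and prove that it can. There is a partition into at most $40n/d$ parts such that, for every vertex function, the degree-weighted variance inside the parts is at most $70$ times the energy. In particular, every cut of size $q$ becomes a union of parts after moving $O(q/d)$ vertices. The theorem holds for all weighted undirected graphs, with $n/d$ replaced by the trace $\rho$ of the squared walk matrix. For every connected weighted graph and $2\le k\le n$, it gives $O(k)$ parts with constant $O(\log(2n/k)/\lambda_k)$, and this logarithm cannot be removed. For polynomially bounded integer weights, $O(\rho\log n)$ parts with constant loss are found in randomized near-linear time. For such weights we also replace $n$ by $O(\rho)$ in the standard bounds for sparsest cut, minimum bisection, and oblivious routing.

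## 1 Main result

**Theorem 1.1.** *Let $G$ be an undirected graph with weights $w_{uv}\ge0$ and degrees $d_v=\sum_uw_{uv}>0$. Summing over ordered pairs, put*

$$\rho=\sum_{u,v}\frac{w_{uv}^2}{d_ud_v}.$$

*There is a partition of the vertex set $V$ into at most $40\rho$ parts such that every $f\in\mathbb R^V$ satisfies*

$$\sum_v d_v\big(f_v-(\Pi f)_v\big)^2\le70\sum_{\{u,v\}}w_{uv}(f_u-f_v)^2.\tag{1}$$

*Here $(\Pi f)_v$ is the degree-weighted mean of $f$ on the part containing $v$. For integer weights, the partition is computable in deterministic polynomial time. If $G$ is simple and unweighted, with $n$ vertices and minimum degree $d$, then $\rho\le n/d$.*

The *Poincaré constant* of a partition is the least number that can replace $70$ in (1). Parts need not be connected, and most edges may run between different parts.

**Corollary 1.2.** *Let $G$ be connected, and let $H$ be the weighted graph obtained by contracting the parts of Theorem 1.1.*

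- *For every $S\subseteq V$ there is a union of parts $S'$ with $\operatorname{vol}(S\triangle S')\le140\,w(\partial S)$ and $w(\partial S')\le141\,w(\partial S)$.*
- *The normalized Laplacian eigenvalues satisfy $\lambda_i(G)\le\lambda_i(H)\le330\,\lambda_i(G)$ for all $i\le|V(H)|$.*
- *Let $b\in\mathbb R^V$ sum to zero, and let $\bar b$ list its sums over the parts. Up to absolute constant factors, the least electrical energy and the least congestion of a flow routing $b$ are*

$$\operatorname{en}_G(b)\asymp\sum_v\frac{b_v^2}{d_v}+\operatorname{en}_H(\bar b),\qquad \operatorname{cong}_G(b)\asymp\max_v\frac{|b_v|}{d_v}+\operatorname{cong}_H(\bar b).$$

The next statement allows any target number of parts.

**Corollary 1.3.** *For every connected weighted graph and $2\le k\le n$, some partition into at most $80k$ parts has Poincaré constant at most*

$$\frac{35\,\big(6+\max\{0,\ln(\rho/k)\}\big)}{\lambda_k}.$$

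Every partition into fewer than $k$ parts has constant at least $1/\lambda_k$, and the logarithm is necessary on hypercubes (Proposition 6.1).

**Theorem 1.4.** *Let $G$ have $m$ edges, no isolated vertex, and integer weights at most $n^{O(1)}$. A randomized algorithm uses $m\log^{O(1)}n$ time and returns, with high probability, a partition into $O(\rho\log n)$ parts with Poincaré constant at most $160$. A further $(\rho\log n)^{O(1)}$ time reduces it to at most $40\rho$ parts with Poincaré constant $O(1)$.*

**Theorem 1.5.** *Let $G$ be connected, with integer weights at most $n^{O(1)}$. The following are achievable in polynomial time.*

- *Sparsest cut with arbitrary demands reduces, with a loss of a factor $281$, to one instance on at most $40\rho$ vertices. Uniform sparsest cut has a randomized $O(\sqrt{\log 2\rho})$-approximation.*
- *There is an oblivious routing whose congestion on every multicommodity demand is $O(\log2\rho)$ times the largest ratio of demand to capacity across a cut. Minimum bisection has an $O(\log2\rho)$-approximation.*

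Thus simple graphs of minimum degree $d$ have flow-cut gap $O(\log(2n/d))$, and this order is tight. Theorem 1.5 improves asymptotically on the general bounds $O(\sqrt{\log n})$ [ARV09] and $O(\log n)$ [LR99, Räc08] when $\rho=n^{o(1)}$.

### 1.1 Constants and notation

Numerical constants are not optimized. High probability means $1-n^{-c_0}$ for any fixed $c_0$. Hidden constants in Theorem 1.4 may depend on $c_0$ and on the weight exponent.

Loops are allowed and enter the degree once. Write $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and write $w(\partial S)$ for the weight leaving $S$. The walk matrix is $P_{uv}=w_{uv}/d_u$, so $\rho=\operatorname{Tr}P^2$. For vertex functions put

$$\|f\|^2=\sum_vd_vf_v^2,\qquad\mathcal E(f)=\sum_{\{u,v\}}w_{uv}(f_u-f_v)^2=\langle f,(I-P)f\rangle .$$

The eigenvalues of $I-P$ are $0=\lambda_1\le\dots\le\lambda_n\le2$. Hence $1\le\rho=\sum_i(1-\lambda_i)^2\le n$. Single bars denote Euclidean length, and $\preceq$ is the positive-semidefinite order.

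The map $\Pi$ is the orthogonal projection onto functions constant on parts. The contraction $H$ has weights $w^H_{ij}=\sum_{u\in V_i,v\in V_j}w_{uv}$, loops included. A function on $H$ has the same norm and energy as its lift to $G$.

### 1.2 The question and the closest earlier bounds

The dense flow algorithm of [Ste26] bounds edge differences by deviations from one reference value per expander core. Its energy inequality (15) discounts each squared deviation by the squared core conductance. Its Theorem 4.1 guarantees conductance $\Omega(D^{-5})$, where $D=1+\log_2(n^2/q)$ is the density deficit of a $q$-edge residual graph. Yet its Lemma A.3 shows, through $\operatorname{Tr}P^2\le n/d$, that only $O(n/d)$ directions have low energy. Do $O(n/d)$ reference values then suffice with no discount, if edges may join different parts? Theorem 1.1 answers yes. It is a static result, and we do not claim a faster minimum-cost flow algorithm.

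Kawarabayashi and Thorup [KT19] contract a simple graph to $(n/d)\log^{O(1)}n$ vertices while preserving its nontrivial minimum cuts exactly. Ghaffari, Nowicki, and Thorup [GNT20] obtain $O(n/d)$ vertices. These guarantees concern cuts of size $O(d)$, whereas Corollary 1.2 preserves cuts of all sizes approximately. Weak regularity [FK99] treats all cuts, with $2^{O(1/\epsilon^2)}$ parts and additive error $\epsilon n^2$. Mądry's vertex reduction [Mad10] uses a distribution of graphs and loses logarithmic factors.

Oveis Gharan and Trevisan [OT14] partition a graph into fewer than $k$ parts of inner conductance $\Omega(\lambda_k/k^2)$, together with outer conductance bounds. Their loss is polynomial in $k$, which is of order $n/d$ here. Kwok et al. [KLL+13] approximate a given function by $O(k)$ steps with squared error $O(\mathcal E(f)/\lambda_k)$, but their partition depends on the function. Li and Schild [LS18] preserve electrical energies on a prescribed subspace by a small minor, using deletions and reweighting as well as contractions.

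In multigrid theory, (1) is the weak approximation property of an aggregation. Aggregation and coarsening analyses such as [NN12, Lou19] bound the error in terms of the quality of the aggregates chosen. We know no earlier bound giving constant quality with $O(n/d)$ aggregates on every simple graph of minimum degree $d$.

### 1.3 The construction and its three steps

Embed the vertices in the low-energy eigenspace, whose dimension is at most $r=\lfloor4\rho\rfloor$.

1. *Select centers.* Choose at most $8r$ weighted vertices. Their reweighted stars must have bounded energy on this eigenspace, and their neighborhoods must detect every function of low energy.
2. *Assign fractionally.* The distance to the nearest center has bounded energy and is small on those neighborhoods. It is therefore small on average. Minimax gives one fractional assignment that works in all directions.
3. *Round.* Assign vertices one at a time until fewer than $2r$ remain. Each remaining vertex becomes its own center.

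### 1.4 Why no logarithm appears

The proof of [Ste26, Lemma A.6] sends each vertex to a neighbor in a random set of centers. That device is our starting point, but it controls one embedding in expectation. Making it uniform by concentration costs a logarithm in three places: covering the vertices, sampling the stars, and sampling the assignment. Lemma 2.2 replaces covering by an inequality. The barrier method of Batson, Spielman, and Srivastava [BSS12] replaces both sampling steps.

Theorem 1.1 needs only Sections 2 and 3 and the first proof of Section 7.

## 2 Selecting the centers

One choice of weights must bound a family of matrices from above and a family of vectors from below. The vectors live in a large dimension but have small total trace. The following lemma adapts [BSS12]. Earlier extensions treat two families [BDM14], summands of higher rank [dCSHS16], and trace in place of dimension [CNW16]. We need the three together and give the proof.

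**Lemma 2.1.** *Let $r\ge1$ be an integer. For $c\in V$, let $X_c\succeq0$ be matrices of a common order at most $r$, with $\sum_cX_c\preceq I$. Let $a_c$ be vectors such that $\Sigma=\sum_ca_ca_c^T$ has $0<\operatorname{Tr}\Sigma\le r$. There are weights $s_c\ge0$, at most $8r$ of them nonzero, with*

$$\sum_cs_cX_c\preceq\tfrac92I,\qquad\sum_cs_ca_ca_c^T\succeq\Sigma-\tfrac12I.$$

*Proof.* Start with $M=rI$ on the first space and $N=rI$ on the second. A step chooses $c$ and $t>0$ and sets

$$M\leftarrow M+I-tX_c,\qquad N\leftarrow N-\tfrac14\Sigma+ta_ca_c^T.$$

We maintain $M,N\succ0$, $\operatorname{Tr}M^{-1}\le1$, and $\operatorname{Tr}(\Sigma N^{-1})\le1$. These hold initially.

**The upper barrier.** Put $Z=(M+I)^{-1}$ and $\alpha=\operatorname{Tr}M^{-1}-\operatorname{Tr}Z$. Comparing eigenvalues gives $\alpha\ge\operatorname{Tr}Z^2>0$. Therefore

$$\mathrm{up}_c=\frac{\operatorname{Tr}(Z^2X_c)}{\alpha}+\operatorname{Tr}(ZX_c)\qquad\text{satisfies}\qquad\sum_c\mathrm{up}_c\le2.$$

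Suppose $t\,\mathrm{up}_c<1$. Then $A=tZ^{1/2}X_cZ^{1/2}$ has trace $\theta<1$, so $0\prec(I-A)^{-1}\preceq I+A/(1-\theta)$. The new $M$ is positive definite, and its inverse has trace at most

$$\operatorname{Tr}Z+\frac{t\operatorname{Tr}(Z^2X_c)}{1-\theta}\le\operatorname{Tr}Z+\alpha\le1.$$

**The lower barrier.** The eigenvalues $\sigma_i$ of $N^{-1/2}\Sigma N^{-1/2}$ are nonnegative and sum to at most one. Hence $Y=(N-\Sigma/4)^{-1}\succ0$, and $\Sigma Y$ has eigenvalues $\sigma_i'=\sigma_i/(1-\sigma_i/4)$. It follows that $\operatorname{Tr}(\Sigma Y)\le4/3$ and

$$0<\beta:=\operatorname{Tr}(\Sigma Y)-\operatorname{Tr}(\Sigma N^{-1})=\tfrac14\sum_i\sigma_i\sigma_i'\le\tfrac14\operatorname{Tr}(\Sigma Y\Sigma Y).$$

Therefore

$$\mathrm{lo}_c=\frac{a_c^TY\Sigma Ya_c}{\beta}-a_c^TYa_c\qquad\text{satisfies}\qquad\sum_c\mathrm{lo}_c\ge4-\tfrac43=\tfrac83.$$

If $t\,\mathrm{lo}_c\ge1$, the Sherman–Morrison formula gives the new potential as

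$$\operatorname{Tr}(\Sigma Y)-\frac{t\,a_c^TY\Sigma Ya_c}{1+t\,a_c^TYa_c}\le\operatorname{Tr}(\Sigma Y)-\beta\le1.$$

**Choosing the step.** Take $c$ maximizing $\mathrm{lo}_c-\frac54\mathrm{up}_c$. The maximum is at least $1/(6|V|)$. Any $t$ with $\frac45\mathrm{lo}_c\le1/t\le\mathrm{lo}_c$ meets both conditions.

After $8r$ steps, positivity of $M$ and $N$ gives $\sum tX_c\preceq9rI$ and $\sum ta_ca_c^T\succeq2r\Sigma-rI$, where the sums run over the steps. Divide by $2r$. □

**Lemma 2.2.** *Put $r=\lfloor4\rho\rfloor$, and let $X_c$ be as in Lemma 2.1. There are weights $s_c\ge0$, with nonempty support $B$ of size at most $8r$, such that $\sum_cs_cX_c\preceq\frac92I$ and*

$$\|f\|^2\le4\,\mathcal E(f)+2\sum_{c\in B}s_c\sum_uw_{cu}f_u^2\qquad\text{for all }f\in\mathbb R^V.\tag{2}$$

*Proof.* Let $a_c$ have coordinates $w_{cu}/\sqrt{d_cd_u}$. Then $\operatorname{Tr}\Sigma=\rho\le r$. Evaluate the lower bound of Lemma 2.1 at the vector $(\sqrt{d_u}f_u)_u$ to obtain

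$$\sum_cs_cd_c(Pf)_c^2\ge\|Pf\|^2-\tfrac12\|f\|^2\ge\tfrac12\|f\|^2-2\,\mathcal E(f).$$

The last step uses $(1-\lambda)^2\ge1-2\lambda$. Jensen's inequality gives $d_c(Pf)_c^2\le\sum_uw_{cu}f_u^2$, which proves (2). Taking $f$ constant shows that $B$ is nonempty. □

Inequality (2) holds on the whole function space. This matters because the distance functions to which we apply it need not lie in the low-energy eigenspace.

## 3 Assigning vertices to centers

We reduce (1) to a covariance bound in $r=\lfloor4\rho\rfloor$ dimensions, prove that bound for a fractional assignment, and round. Throughout this section $G$ is connected.

### 3.1 The low-energy embedding

Let $\varphi_i$ be orthonormal eigenfunctions of $I-P$, and let $J=\{i\ge2:\lambda_i<1/2\}$. Each index in $J$ contributes more than $1/4$ to $\rho$, so $|J|\le r$. Padding with zeros, define

$$\xi_v=\big(\varphi_i(v)/\sqrt{\lambda_i}\big)_{i\in J}\in\mathbb R^r,\qquad\Gamma_{uv}=(\xi_u-\xi_v)(\xi_u-\xi_v)^T.$$

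The functions $\varphi_i/\sqrt{\lambda_i}$ are orthonormal for $\mathcal E$. Hence

$$\sum_{\{u,v\}}w_{uv}\Gamma_{uv}\preceq I.\tag{3}$$

Expanding in the eigenbasis writes every $f$ as

$$f_v=\text{const}+y^T\xi_v+h_v,\qquad|y|^2+\tfrac12\|h\|^2\le\mathcal E(f),\tag{4}$$

where $h$ collects the eigenfunctions with $\lambda_i\ge1/2$.

**Lemma 3.1.** *If a map $c:V\to V$ satisfies $\sum_vd_v\Gamma_{v,c(v)}\preceq aI$, its fibers form a partition with Poincaré constant at most $a+2$.*

*Proof.* In (4), put $g=f-h$. The function $g\circ c$ is constant on fibers, and $\|g-g\circ c\|^2\le a|y|^2$. Thus

$$\|f-\Pi f\|\le\|f-g\circ c\|\le\sqrt a\,|y|+\|h\|\le\sqrt{(a+2)\,\mathcal E(f)}$$

by Cauchy–Schwarz and (4). □

### 3.2 A fractional assignment

**Lemma 3.2.** *There are a set $B$ of at most $8r$ vertices and, for each $v$, a probability vector $(p_{vc})_{c\in B}$ such that*

$$\sum_vd_v\sum_{c\in B}p_{vc}\Gamma_{vc}\preceq22I.$$

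*Proof.* Apply Lemma 2.2 to $X_c=\frac12\sum_uw_{cu}\Gamma_{cu}$. By (3), these matrices sum to at most $I$.

**One test matrix.** Fix $Z\succeq0$ with trace one, and put

$$\pi_v=\min_{c\in B}\big|Z^{1/2}(\xi_v-\xi_c)\big|.$$

The triangle inequality gives $(\pi_u-\pi_v)^2\le\operatorname{Tr}(Z\Gamma_{uv})$, so $\mathcal E(\pi)\le1$ by (3). For every $c\in B$ we also have $\pi_u^2\le\operatorname{Tr}(Z\Gamma_{cu})$. Therefore

$$\sum_{c\in B}s_c\sum_uw_{cu}\pi_u^2\le2\operatorname{Tr}\Big(Z\sum_cs_cX_c\Big)\le9.$$

Inequality (2) now yields $\|\pi\|^2\le4+18=22$.

**All test matrices.** The set $B$ does not depend on $Z$. The minimax theorem for a bilinear function on compact convex sets gives

$$\min_p\lambda_{\max}\Big(\sum_{v,c}d_vp_{vc}\Gamma_{vc}\Big)=\max_Z\sum_vd_v\min_{c\in B}\operatorname{Tr}(Z\Gamma_{vc})\le22.\qquad\square$$

### 3.3 Rounding all but $2r$ vertices

Rounding every vertex is a problem of Kadison–Singer type [MSS15]. We can afford $2r$ exceptions, and one stationary barrier then suffices.

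**Lemma 3.3.** *For $v\in V$, let $x_v\in\mathbb R^r$ be a finitely supported random vector, and put $Q_v=\mathbb E\,x_vx_v^T$. Suppose $\sum_vQ_v\preceq aI$ with $a>0$. For all but fewer than $2r$ indices, one can fix $x_v$ at a value in its support so that $\sum_{\mathrm{fixed}}x_vx_v^T\preceq3aI$.*

*Proof.* Call an index *free* until it is fixed. We maintain

$$M=3aI-\sum_{\mathrm{fixed}}x_vx_v^T-2\sum_{\mathrm{free}}Q_v\succ0,\qquad\operatorname{Tr}M^{-1}\le r/a.$$

Initially $M\succeq aI$, so both conditions hold.

Suppose at least $2r$ indices are free. Since $\sum_{\mathrm{free}}\operatorname{Tr}(M^{-1}Q_v)\le r$, some free $v$ has $\operatorname{Tr}(M^{-1}Q_v)\le1/2$. If $Q_v=0$, fix $x_v=0$. Otherwise put $Z=(M+2Q_v)^{-1}\preceq M^{-1}$ and $\gamma=\operatorname{Tr}(Z^2Q_v)>0$. Convexity of the trace of the inverse gives $\operatorname{Tr}M^{-1}\ge\operatorname{Tr}Z+2\gamma$. Moreover,

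$$\mathbb E\Big[\frac{x_v^TZ^2x_v}{2\gamma}+x_v^TZx_v\Big]\le\frac12+\frac12=1.$$

Fix a value $x$ for which the bracket is at most one. Then $x^TZx<1$, because $x^TZ^2x>0$ unless $x=0$. The new matrix $Z^{-1}-xx^T$ is therefore positive definite. Its inverse has trace

$$\operatorname{Tr}Z+\frac{x^TZ^2x}{1-x^TZx}\le\operatorname{Tr}Z+2\gamma\le\operatorname{Tr}M^{-1}.$$

Continue until fewer than $2r$ indices are free. Positivity of $M$ gives the conclusion. □

## 4 A near-linear construction

With an extra factor $\log n$ in the number of parts, sampling can replace both barriers, and an explicit walk can replace minimax.

We use the matrix Chernoff bound [Tro12, Theorem 1.1] in the following form. Suppose independent positive-semidefinite matrices of order $n$ have norms at most $R$ and expected sum at most $\mu I$. Then their sum is at most $2\mu I$, except with probability $ne^{-\mu/(3R)}$. Deterministic summands need no norm bound, since they can be split.

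**Lemma 4.1.** *Under the hypotheses of Theorem 1.4, a partition into $O(\rho\log n)$ parts with Poincaré constant at most $160$ can be found with high probability in $m\log^{O(1)}n$ time.*

*Proof.* The parameter $\rho$ is additive over components, so treat each separately. Let $K$ be a sufficiently large multiple of $\log n$, where $n$ is the original number of vertices.

**The smoothed embedding.** Let $L$ be the combinatorial Laplacian, and let $P_v$ be row $v$ of $P$. In this proof only, set

$$\xi_v=L^{\dagger/2}P_v^T,\qquad\Gamma_{uv}=(\xi_u-\xi_v)(\xi_u-\xi_v)^T,\qquad Y_c=\sum_uw_{cu}\Gamma_{cu}.$$

For $y=L^{1/2}f$ we have $|y|^2=\mathcal E(f)$ and $y^T(\xi_u-\xi_v)=(Pf)_u-(Pf)_v$. Thus $\frac12\sum_cY_c$ represents $\mathcal E(Pf)$. Its eigenvalues are zero and $(1-\lambda_i)^2$ for $i\ge2$. Consequently

$$\sum_cY_c\preceq2I,\qquad\sum_c\operatorname{Tr}Y_c=2(\rho-1).\tag{5}$$

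Also $\|f-Pf\|^2\le2\mathcal E(f)$. As in Lemma 3.1, with $g=Pf$, a map with $\sum_vd_v\Gamma_{v,c(v)}\preceq aI$ gives Poincaré constant at most $(\sqrt a+\sqrt2)^2$.

Apply the resistance sketch of [SS11], using $O(\log n)$ near-linear Laplacian solves [ST14] to inverse-polynomial accuracy. Multiply each resulting vector by $P$. With high probability this gives, in $O(\log n)$ time per query, estimates

$$\operatorname{Tr}\Gamma_{uv}\le R_{uv}\le2\operatorname{Tr}\Gamma_{uv}+1/\operatorname{vol}(V)\qquad\text{for all }u,v.$$

Condition on this event. Put $\tau_c=\sum_uw_{cu}R_{cu}$ and $\eta_c=\sum_uP_{cu}P_{uc}$. Then $\operatorname{Tr}Y_c\le\tau_c$, $\sum_c\tau_c\le4\rho$, and $\sum_c\eta_c=\rho$.

**Heavy steps.** Call a step $u\to c$ *heavy* if $P_{uc}>16\eta_c$, and *light* otherwise. Markov's inequality gives

$$\sum_{u:\ u\to c\text{ heavy}}w_{uc}\le d_c/16.\tag{6}$$

Call $u$ *settled* if its light steps have total probability at least $1/2$. From each vertex $v$, run a walk that stops at the first settled vertex. At an unsettled vertex, it takes a step of $P$ conditioned on being heavy.

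Give the walk from $v$ mass $d_v$, and let $m_j(u)$ be the expected mass arriving at $u$ at time $j$. Conditioning multiplies step probabilities by at most two. Induction with (6) therefore gives

$$m_j(u)\le8^{-j}d_u.\tag{7}$$

In particular, all walks stop within $O(\log n)$ steps with high probability.

**Sampling the centers.** Include each $c$ in $B$ independently with probability $q_c=\min\{1,K(\eta_c+\tau_c)\}$. Put $s_c=1/q_c$ on $B$ and zero elsewhere. With high probability,

$$|B|\le10K\rho,\qquad\sum_cs_cY_c\preceq4I,\qquad\sum_cs_c\operatorname{Tr}Y_c\le4\rho,\tag{8}$$

and every settled $u$ has $\sum_{c:\ u\to c\text{ light}}s_cP_{uc}\ge1/4$. Indeed, the random terms of the two sums in (8) have norm at most $1/K$. The last sum has mean at least $1/2$ and random terms at most $16/K$. Condition on these events.

**Assigning the vertices.** When the walk from $v$ stops at $u$, take one light step to a center $c(v)$, with probability proportional to $s_cP_{uc}$. This probability is at most $4s_cP_{uc}$. Use independent choices for different $v$.

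If $z_j$ are the increments of $\xi$ along the heavy steps and $z$ is the last increment, weighted Cauchy–Schwarz gives

$$\Gamma_{v,c(v)}\preceq2\sum_{j\ge0}2^{j+1}z_jz_j^T+2zz^T.$$

Average this inequality using (7):

$$\sum_vd_v\,\mathbb E\,\Gamma_{v,c(v)}\preceq\Big(\sum_{j\ge0}2^{j+3}8^{-j}\Big)\sum_cY_c+\frac{64}7\sum_cs_cY_c\preceq11\sum_cY_c+10\sum_cs_cY_c.$$

By (5) and (8), the right side has norm at most $62$ and trace at most $62\rho$.

Finally reset $c(v)=v$ whenever $d_vR_{v,c(v)}>1/K$. The expected number of resets is at most $125K\rho$, so there are $O(K\rho)$ with high probability. The resulting matrices $d_v\Gamma_{v,c(v)}$ are independent, have norms at most $1/K$, and have expected sum at most $62I$. Their sum is at most $124I$ with high probability. This proves the lemma, since $(\sqrt{124}+\sqrt2)^2<160$. □

## 5 Trees on the centers

Multicommodity flows are tested by arbitrary metrics, and one small contraction cannot serve all of them with constant loss (Proposition 6.1). For routing it is enough to choose new centers for each metric.

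An *embedded tree* is a tree $T$ on $V$, with a path of $G$ joining the ends of each tree edge. Give a tree edge capacity $w(\partial S)$, where $S$ is one of its sides. Let $\operatorname{load}_T(e)$ be the total capacity of the tree edges whose paths use $e$. For edge lengths $\ell\ge0$, give each tree edge the length of its path. Exchanging sums shows that

$$\sum_e\ell_e\operatorname{load}_T(e)=\sum_{\{u,v\}}w_{uv}\operatorname{dist}_T(u,v).\tag{9}$$

We use two published results.

- Given an $N$-point metric and nonnegative pair weights, one can find in polynomial time a tree on the same points, with metric edge lengths, whose weighted distance sum is $O(\log2N)$ times that of the metric [FRT04, Gup01].
- Suppose a polynomial-time procedure returns, for every $\ell$, an embedded tree for which (9) is at most $\beta\sum_ew_e\ell_e$. Then a distribution on polynomially many embedded trees, with $\mathbb E\operatorname{load}_T(e)=O(\beta)w_e$ for all $e$, can be computed in polynomial time [Räc08, AF09].

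**Lemma 5.1.** *Under the hypotheses of Theorem 1.5, such a procedure exists with $\beta=O(\log2\rho)$.*

*Proof.* Let $\operatorname{dist}$ be the shortest-path distance for $\ell$, and put $\Lambda=\sum_ew_e\ell_e$. We may assume $\Lambda>0$. Apply Lemma 2.2 to the scalars

$$X_c=\frac1{2\Lambda}\sum_uw_{cu}\operatorname{dist}(c,u),$$

which sum to at most one. Let $c(v)$ be a nearest center, at distance $\pi_v$ from $v$. Use (2) with $f=\sqrt\pi$. Since $(\sqrt{\pi_u}-\sqrt{\pi_v})^2\le\operatorname{dist}(u,v)$,

$$\sum_vd_v\pi_v\le4\Lambda+4\Lambda\sum_cs_cX_c\le22\Lambda.$$

The triangle inequality then gives $\sum_{\{u,v\}}w_{uv}\operatorname{dist}(c(u),c(v))\le23\Lambda$. Build the metric tree on the at most $32\rho$ centers for these pair weights. Attach every other vertex $v$ to $c(v)$ as a leaf, and embed all tree edges along shortest paths. The sum (9) is at most $22\Lambda+O(\log2\rho)\cdot23\Lambda$. □

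## 6 Limits of the bounds

The following examples show that the part count and both logarithms are necessary. They also show that Corollary 1.2 does not extend to multicommodity flows.

**Proposition 6.1.**

1. *On a disjoint union of cliques $K_{d+1}$, every partition with finite Poincaré constant has at least $n/(d+1)$ parts.*
2. *In a connected graph, a partition into fewer than $k$ parts has Poincaré constant at least $1/\lambda_k$.*
3. *On the hypercube of even dimension $q$, put $k=2^{q/2}$. Then $\lambda_k>1/5$, but every partition into at most $k^{3/2}$ parts has Poincaré constant at least $q/32$.*
4. *For every $d$ divisible by three, there are arbitrarily large $d$-regular simple graphs with flow-cut gap $\Omega(\log(n/d))$.*
5. *In a $d$-regular graph of girth $g$, consider any partition into at most $n/2$ parts. Some multicommodity demand inside the parts, of total at most $d$ at each vertex, needs congestion at least $\min\{d/2,g/8\}$.*

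*Proof.* **Counting dimensions.** With fewer than $k$ parts, the span of the first $k$ eigenfunctions contains some $f\ne0$ with $\Pi f=0$. This function has $\mathcal E(f)\le\lambda_k\|f\|^2$, which proves (2). The same argument proves (1), where $\lambda_k=0$ for $k=n/(d+1)$.

**The hypercube.** The eigenvalue $2j/q$ has multiplicity $\binom qj$, and $\sum_{j\le q/10}\binom qj\le2^{0.47q}<k$. Hence $\lambda_k>1/5$.

Choose a uniform vertex $x\in\{0,1\}^q$. Conditioned on its part, $x$ has entropy at least $q/4$ bits on average. Let $p_i$ be the conditional mean of $x_i$. Binary entropy is at most $2\sqrt{p(1-p)}$, so subadditivity and Jensen's inequality give a coordinate with $\mathbb E\,p_i(1-p_i)\ge1/64$. For $f=x_i$ we obtain $\|f-\Pi f\|^2\ge qn/64$, while $\mathcal E(f)=n/2$.

**Blown-up expanders.** We use the expander argument of [LR99]. In a cubic expander on $N$ vertices, replace each vertex by $d/3$ copies and each edge by a complete bipartite graph. Then $N=3n/d$, and the nonzero walk eigenvalues are unchanged. Place demand $d/n$ on every pair. The spectral gap bounds every cut ratio by a constant. Most pairs are at distance $\Omega(\log N)$, so any routing puts total load $\Omega(nd\log N)$ on the $nd/2$ edges.

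**Large girth.** Choose at least $n/4$ disjoint pairs, each inside a part, and give each pair demand $d$. A pair is joined by at most one path of length less than $g/2$. If the congestion is at most $d/2$, every pair sends at least $d/2$ units along longer paths. The total load is then at least $ndg/16$, and some edge carries at least $g/8$. □

## 7 Proof of the main result

*Proof of Theorem 1.1.* Both sides of (1) and the parameter $\rho$ are additive over components, so assume $G$ is connected. Take the assignment of Lemma 3.2. Let $x_v=\sqrt{d_v}(\xi_v-\xi_c)$ with probability $p_{vc}$, and apply Lemma 3.3 with $a=22$. For a fixed index, let $c(v)$ be a center giving the chosen value. For a free index, put $c(v)=v$.

The map $c$ takes at most $8r+2r\le40\rho$ values and satisfies $\sum_vd_v\Gamma_{v,c(v)}\preceq66I$. Lemma 3.1 gives Poincaré constant at most $68$. For a simple graph of minimum degree $d$,

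$$\rho=\sum_v\frac1{d_v}\sum_{u\sim v}\frac1{d_u}\le\frac nd.$$

**Finite arithmetic.** The embedding is used only through (3) and (4). For integer weights, $\lambda_2\ge\operatorname{vol}(V)^{-2}$. An eigendecomposition with polynomially many bits therefore gives a rational embedding satisfying (3), and satisfying (4) with $1.001\,\mathcal E(f)$ on the right. No spectral gap at $1/2$ is needed, because it suffices to diagonalize a form that approximates $\mathcal E$ multiplicatively.

The quantities $\mathrm{up}_c$ and $\mathrm{lo}_c$ are rational, since conjugation by the square roots of the degrees removes all radicals. The selected $\mathrm{lo}_c$ lies in $[1/(6n),16/3]$, so each $t$ needs only $O(\log n)$ bits. Solve the semidefinite program in Lemma 3.2 to value $22.1$, and run Lemma 3.3 in exact rational arithmetic. The final constant is at most $1.001\,(3\cdot22.1+2)<70$. □

*Proof of Corollary 1.2.* **Cuts.** Suppose $S$ splits part $i$ into volumes $\alpha_i$ and $\beta_i$. Let $S'$ be the union of the parts in which $S$ has the larger volume. Then

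$$\operatorname{vol}(S\triangle S')=\sum_i\min\{\alpha_i,\beta_i\}\le2\sum_i\frac{\alpha_i\beta_i}{\alpha_i+\beta_i}=2\|\mathbf 1_S-\Pi\mathbf 1_S\|^2\le140\,w(\partial S).$$

Moving these vertices adds at most their volume to the cut.

**Eigenvalues.** Since $\mathcal E(h)\le2\|h\|^2$ for every $h$, inequality (1) gives

$$\mathcal E(\Pi f)\le(1+\sqrt{140})^2\,\mathcal E(f)\le165\,\mathcal E(f).\tag{10}$$

The inequality $\lambda_i(G)\le\lambda_i(H)$ is interlacing. If $\lambda_i(G)\ge1/140$, the upper bound follows from $\lambda_i(H)\le2$. Otherwise (1) gives $\|\Pi f\|^2\ge\frac12\|f\|^2$ on the span of the first $i$ eigenfunctions. The image of this span under $\Pi$ has dimension $i$, and by (10) its Rayleigh quotients are at most $330\,\lambda_i(G)$.

**Single-commodity demands.** By duality,

$$\operatorname{en}_G(b)=\max_f\frac{(b^Tf)^2}{\mathcal E(f)},\qquad\operatorname{cong}_G(b)=\max_S\frac{|b(S)|}{w(\partial S)}.$$

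For the lower bounds, test $f_v=b_v/d_v$, functions constant on parts, singletons, and unions of parts. For the energy upper bound, write $f=(f-\Pi f)+\Pi f$. Inequalities (1) and (10) give

$$(b^Tf)^2\le235\Big(\sum_vb_v^2/d_v+\operatorname{en}_H(\bar b)\Big)\mathcal E(f).$$

For congestion, combine the cut bounds with $|b(S)|\le|b(S')|+\operatorname{vol}(S\triangle S')\max_v|b_v|/d_v$. □

*Proof of Corollary 1.3.* Put $t=\lceil\max\{0,\ln(\rho/k)\}/\lambda_k\rceil$. The matrix $P_t=P\,((I+P)/2)^t$ is the walk matrix of a weighted graph with the same degrees. Its eigenvalues are $(1-\lambda_i)(1-\lambda_i/2)^t$. Hence

$$\operatorname{Tr}P_t^2\le k-1+\rho e^{-t\lambda_k}\le2k,\qquad\langle f,(I-P_t)f\rangle\le(1+t/2)\,\mathcal E(f).$$

Theorem 1.1 for this graph gives at most $80k$ parts, whose Poincaré constant in $G$ is at most $70(1+t/2)$. The stated bound follows from $\lambda_k\le2$. □

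*Proof of Theorem 1.4.* Lemma 4.1 gives the first partition, with projection $\Pi_1$. The walk operator of its contraction is $\Pi_1P\Pi_1$, restricted to the range of $\Pi_1$. Compression does not increase the Hilbert–Schmidt norm, so the contraction has trace parameter at most $\rho$.

Apply Theorem 1.1 to this graph. It has $O(\rho\log n)$ vertices and weights of $O(\log n)$ bits. For the resulting coarser projection $\Pi_2$, orthogonality and the argument for (10) give

$$\|f-\Pi_2f\|^2\le160\,\mathcal E(f)+70\,\mathcal E(\Pi_1f)\le\big(160+70(1+\sqrt{320})^2\big)\mathcal E(f).\qquad\square$$

*Proof of Theorem 1.5.* **Sparsest cut.** Write $\operatorname{dem}(S)$ for the demand separated by $S$. The goal is to maximize $\operatorname{dem}(S)/w(\partial S)$. Let $\psi$ be the largest ratio among singletons and unions of parts. Corollary 1.2 gives, for every $S$,

$$\operatorname{dem}(S)\le\operatorname{dem}(S')+\sum_{v\in S\triangle S'}\operatorname{dem}(\{v\})\le281\,\psi\,w(\partial S).$$

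It suffices to compare the best singleton with a solution of the contracted instance. Uniform demands contract to product demands, for which [ARV09] gives an $O(\sqrt{\log N})$-approximation on $N$ vertices.

**Routing and bisection.** The remaining deductions follow [Räc08]. Lemma 5.1 supplies a distribution of embedded trees with expected load $O(\log2\rho)\,w_e$ on every edge $e$. Route each pair along its path in a random tree. If all cut ratios are at most $\psi'$, each tree edge carries at most $\psi'$ times its capacity. The congestion in $G$ is therefore $O(\psi'\log2\rho)$.

For any $S$, the capacity of the tree edges crossing $S$ is at least $w(\partial S)$. It is at most $\sum_{e\in\partial S}\operatorname{load}_T(e)$, whose expectation is $O(\log2\rho)\,w(\partial S)$. Solve minimum bisection on each tree by dynamic programming, and return the solution that is cheapest in $G$. □
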